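\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\Pb}{\mbox{\rm (P)}}
\newcommand{\Pbh}{\mbox{\rm (P$_h$)}}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\uadh}{U_{h,\rm ad}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\mA}{\mathsf A}
\newcommand{\sign}{\operatorname{sign}}

\title{Neumann boundary control problems at and near resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite element approximation of a linear-quadratic Neumann control problem with box constraints on a polygon. The principal part of the elliptic operator is symmetric and Lipschitz. The lower order coefficients satisfy integrability conditions but no sign condition, so the state equation need not be uniquely solvable. States are piecewise linear, controls are piecewise constant, and the meshes satisfy the maximum angle condition. If the operator is invertible, or if the optimal control is inactive on a set of positive measure, we prove the optimal order $h$ for the control in $L^2(\Gamma)$ and identify the leading term of the error. In the second case the constant depends on that measure, but not on the distance to resonance. Two further cases are possible for a feasible problem. In one, there are several feasible controls and the optimal one equals a bound on the whole boundary. We then obtain the order of the energy norm error, and an example on a non-convex domain shows that this exponent is sharp. In the other, there is a single feasible control, and an example shows that no order above $1/2$ holds in general.
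\end{abstract}

\section{Introduction}\label{S1}

Let $\Omega\subset\mathbb R^2$ be the interior of a simple closed polygon $\Gamma$. Given $y_d\in L^2(\Omega)$, $g_\varphi\in L^2(\Gamma)$, $\nu>0$ and $-\infty\le u_a<u_b\le+\infty$, we study the problem
\[
\Pb\qquad \min\ J(y,u):=\frac12\int_\Omega(y-y_d)^2\dx+\frac\nu2\int_\Gamma u^2\dx+\int_\Gamma y\,g_\varphi\dx .
\]
The minimum is taken over all $y\in H^1(\Omega)$ and all $u$ in
\[
\uad=\{u\in L^2(\Gamma):u_a\le u\le u_b\text{ a.e. on }\Gamma\}
\]
that satisfy
\begin{equation}\label{E1.1}
Ay+b\cdot\nabla y+a_0y=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=u\ \text{ on }\Gamma .
\end{equation}
Here $A$ is a symmetric elliptic operator in divergence form. The precise hypotheses are given in Assumption \ref{A2.1}. They allow \eqref{E1.1} to have non-trivial solutions for $u=0$, a situation we call \emph{resonance}. The Helmholtz equation at a Neumann eigenvalue is the basic example. At resonance there is no control-to-state mapping, and so we minimize over pairs, as in the theory of singular systems of Lions 1985 \cite{Lions}.

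Our aim is to estimate the error $\|\bar u-\bar u_h\|_{L^2(\Gamma)}$ when the state is approximated by piecewise linear and the control by piecewise constant functions. For coercive equations, see Casas, Mateos and Tr\"oltzsch 2005 \cite{CMT}, Apel, Pfefferer and R\"osch 2012 and 2015 \cite{APR12,APR15}, and Pfefferer and Vexler 2025 \cite{PV}. Winkler 2020 \cite{Win} obtained order one for a coercive problem with a bilinear boundary control, on quasi-uniform meshes of possibly non-convex domains. We take from that paper the idea of working in $H^{3/2}(\Omega)$ with traces in $H^1(\Gamma)$.

The closest work is Apel, Mateos and R\"osch 2024 \cite{AMR}. There the operator may be non-coercive, but $a_0\ge0$ and $a_0\not\equiv0$, which makes it invertible. Their main result \cite[Theorem 5.7]{AMR} assumes weighted $H^{1/2}$ regularity of $g_\varphi$ and reads
\begin{equation}\label{E1.2}
\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch^{s^*}\qquad\text{if } s^*\le1\text{ and } s^*<\frac{3\lambda_j}{2\mu_j}\text{ for all }j .
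\end{equation}
Here $\lambda_j$ is the singular exponent and $\mu_j$ the mesh grading parameter at the $j$th corner. The constant in their proof involves the norm of the inverse of the state operator.

Less is known without invertibility. Droniou, Nataraj and Shylaja 2018 \cite{DNS} treat distributed control of the pure Neumann problem, whose kernel consists of the constants. Vexler 2026 \cite{Vex} uses unique continuation to obtain optimality systems for semilinear equations with possibly singular linearizations. We know of no error estimates for \Pb{} at a general resonance. The difficulty is that the finite element space does not contain the kernel. The discrete state operator may be singular or have an arbitrarily large inverse, so the state and adjoint equations cannot be analyzed one at a time.

We will show that, as soon as there is more than one feasible control, the solution $(\bar y,\bar u)$ has an adjoint state $\bar\varphi$, which formally satisfies
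\begin{gather*}
A\bar\varphi-\nabla\cdot(b\bar\varphi)+a_0\bar\varphi=\bar y-y_d\ \text{ in }\Omega,\qquad
\partial_{n_A}\bar\varphi+\bar\varphi\,b\cdot n=g_\varphi\ \text{ on }\Gamma,\\
\bar u=\operatorname{Proj}_{[u_a,u_b]}(-\bar\varphi/\nu)\ \text{ on }\Gamma .
\end{gather*}
The first line determines $\bar\varphi$ only up to the kernel of the adjoint operator. The second prescribes $\bar\varphi$ on the inactive set $\{u_a<\bar u<u_b\}$, and we use this information in place of invertibility.

Section \ref{S2} contains the assumptions and the Fredholm alternative. In Section \ref{S3} we prove regularity and show that a non-trivial element of the adjoint kernel has finitely many zeros on $\Gamma$. This gives a stability estimate that is uniform on bounded sets of coefficients $b$, $a_0$. Section \ref{S4} carries it over to finite elements.

In Section \ref{S5} we analyze \Pb. The main result, Theorem \ref{T5.4}, concerns feasible problems for which the state operator is invertible \emph{or} the inactive set has positive measure. It states that, for small $h$,
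\[
\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch
\]
on every polygon, for all meshes with the maximum angle condition and all $g_\varphi\in L^2(\Gamma)$. Moreover, $\bar u_h$ differs by $o(h)$ from the best piecewise constant approximation of $\bar u$. In the setting of \cite{AMR} (see Remark \ref{R2.2}), this gives $s^*=1$ in \eqref{E1.2} without grading. It also covers resonance, and if the inactive set has positive measure the inverse of the state operator does not enter the constant. Without control bounds, the estimate holds for every mesh size, with a constant that depends on $b$ and $a_0$ only through their norms (Corollary \ref{C5.5}). The constants come from a compactness argument and are not explicit.

Section \ref{S6} shows that the alternative assumed in Theorem \ref{T5.4} cannot be dropped. If it fails and there is more than one feasible control, then $\bar u\equiv u_a$ or $\bar u\equiv u_b$. For the slightly more regular coefficients of Lemma \ref{L4.1}, Theorem \ref{T5.3} still gives every order $s\le1$ with $s<\lambda_j/\mu_j$ on graded meshes. By Theorem \ref{T6.1} this bound on the exponent is sharp, although $\bar u$ itself lies in the discrete control space. In particular, \eqref{E1.2} does not extend to this case. If there is only one feasible control, the order can be limited to $1/2$ even on a rectangle.

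\section{Solvability of the state and adjoint state equations}\label{S2}

We write $(\cdot,\cdot)_\Omega$, $\|\cdot\|_\Omega$ and $(\cdot,\cdot)_\Gamma$, $\|\cdot\|_\Gamma$ for the inner products and norms of $L^2(\Omega)$ and $L^2(\Gamma)$. The norm of $H^1(\Omega)$ is $\|\cdot\|_1$.

\begin{assumption}\label{A2.1}
We have $Ay=-\nabla\cdot(\mA\nabla y)$, where the matrix $\mA\in C^{0,1}(\bar\Omega)^{2\times2}$ is symmetric and $\mA\xi\cdot\xi\ge\Lambda|\xi|^2$ with $\Lambda>0$. For some finite exponents $\hat p>2$, $\hat q>4/3$ and some $K>0$,
\[
\|b\|_{L^{\hat p}(\Omega)^2}+\|a_0\|_{L^{\hat q}(\Omega)}+\|\nabla\cdot b\|_{L^{\hat q}(\Omega)}+\|b\cdot n\|_\Gamma\le K .
\]
\end{assumption}

This assumption is in force throughout. We call $\Omega$, $A$, $\hat p$, $\hat q$, $K$, $\nu$ and the angle bound of Section \ref{S4} the \emph{structural data}. Unless more is indicated, the positive constants $C$ and $c$ depend only on them.

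\begin{remark}\label{R2.2}
The proof of \eqref{E1.2} uses \cite[Theorems 3.4(c) and 3.5(c)]{AMR} with weights $\beta_j<1/2$. These theorems require $a_0,\nabla\cdot b\in L^2_{\vec\beta}(\Omega)$ and $b\cdot n\in W^{1/2,2}_{\vec\beta}$ on each side of $\Gamma$. For such weights the first space embeds in $L^{\hat q}(\Omega)$ for some $\hat q>4/3$, and the second in $L^2$; see the proofs of \cite[Theorem 5.1 and Lemma 5.5]{AMR}. So Assumption \ref{A2.1} covers these coefficients.
\end{remark}

For $y,z\in H^1(\Omega)$ let
\[
a(y,z)=\langle\cA y,z\rangle=\langle\cA^*z,y\rangle=\int_\Omega\big(\mA\nabla y\cdot\nabla z+(b\cdot\nabla y)z+a_0yz\big)\dx .
\]
The weak form of \eqref{E1.1} is
\begin{equation}\label{E2.1}
a(y,z)=(u,z)_\Gamma\quad\forall z\in H^1(\Omega).
\end{equation}
The normal trace $b\cdot n$ is defined by the Gauss formula, so that
\begin{equation}\label{E2.2}
\int_\Omega\big((b\cdot\nabla y)z+(b\cdot\nabla z)y+(\nabla\cdot b)yz\big)\dx=\int_\Gamma(b\cdot n)yz\dx
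\end{equation}
for smooth $y,z$. By density this holds for all $y,z\in H^1(\Omega)$.

\begin{lemma}\label{L2.3}
We have $|a(y,z)|\le C\|y\|_1\|z\|_1$. There is $\sigma>0$, depending only on the structural data, such that $a_\sigma(y,z):=a(y,z)+\sigma(y,z)_\Omega$ satisfies
\begin{equation}\label{E2.3}
a_\sigma(z,z)\ge\tfrac\Lambda2\|z\|_1^2\quad\forall z\in H^1(\Omega).
\end{equation}
The kernels of $\cA,\cA^*:H^1(\Omega)\to H^1(\Omega)'$ have the same finite dimension, and the range of each operator is the annihilator of the kernel of the other. Every solution of \eqref{E2.1} satisfies
\begin{equation}\label{E2.4}
\|y\|_1\le C(\|y\|_\Omega+\|u\|_\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\max\{2\hat p/(\hat p-2),2\hat q/(\hat q-1)\}$. By H\"older's inequality, the lower order terms of $a(y,z)$ are bounded by
\[
C\big(\|\nabla y\|_\Omega+\|y\|_{L^r(\Omega)}\big)\|z\|_{L^r(\Omega)}.
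\]
Since $H^1(\Omega)$ embeds compactly in $L^r(\Omega)$, we have $\|z\|_{L^r(\Omega)}\le\varepsilon\|z\|_1+C_\varepsilon\|z\|_\Omega$ for every $\varepsilon>0$. This gives continuity and \eqref{E2.3}. Hence $\cA$ is a compact perturbation of an isomorphism, and the Fredholm alternative applies. For \eqref{E2.4}, take $z=y$ in \eqref{E2.1} and use \eqref{E2.3}.
\end{proof}

\section{Regularity and unique continuation for the state and adjoint state equations}\label{S3}

Let $S_j$ be the vertices of $\Gamma$. We put $\lambda_j=\pi/\omega_j$, where $\omega_j\in(0,2\pi)$ is the interior angle at $S_j$ after a linear change of variables that turns $\mA(S_j)$ into the identity. Thus $\lambda:=\min_j\lambda_j>1/2$.

We quote two facts about the principal part. The first is contained in \cite[Lemma 3.2(a)]{AMR}. The second is a theorem of Ne\v cas; see \cite[Theorem 4.24]{McL}.

\begin{lemma}\label{L3.1}
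Let $v\in H^1(\Omega)$ satisfy
\begin{equation}\label{E3.1}
\int_\Omega\mA\nabla v\cdot\nabla z\dx=\langle F,z\rangle+\langle G,z|_\Gamma\rangle\quad\forall z\in H^1(\Omega).
\end{equation}
\textup{(a)} If $1<t<\min\{2,1+\lambda\}$, $F\in H^{2-t}(\Omega)'$ and $G\in H^{t-3/2}(\Gamma)$, then
\[
\|v\|_{H^t(\Omega)}\le C_t\big(\|F\|_{H^{2-t}(\Omega)'}+\|G\|_{H^{t-3/2}(\Gamma)}+\|v\|_1\big).
\]
\textup{(b)} If $F\in L^2(\Omega)$ and $G\in L^2(\Gamma)$, then $\|v\|_{H^1(\Gamma)}\le C(\|F\|_\Omega+\|G\|_\Gamma+\|v\|_1)$.
\end{lemma}

We will combine (a) with the embedding $L^{2/(3-t)}(\Omega)\hookrightarrow H^{2-t}(\Omega)'$.

\begin{theorem}\label{T3.2}
Let $f\in L^2(\Omega)$, $g\in L^2(\Gamma)$ and $\ell(z)=(f,z)_\Omega+(g,z)_\Gamma$. If $v\in H^1(\Omega)$ satisfies $\cA v=\ell$ or $\cA^*v=\ell$, then $v\in C(\bar\Omega)$ and
\[
\|v\|_{H^{3/2}(\Omega)}+\|v\|_{H^1(\Gamma)}\le C(\|f\|_\Omega+\|g\|_\Gamma+\|v\|_1).
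\]
\end{theorem}

\begin{proof}
In the first case $v$ solves \eqref{E3.1} with $F=f-b\cdot\nabla v-a_0v$ and $G=g$. In the second case, by \eqref{E2.2}, it does so with
\[
F=f+b\cdot\nabla v+(\nabla\cdot b-a_0)v,\qquad G=g-(b\cdot n)v .
\]
Each inclusion below comes with a bound by $C(\|f\|_\Omega+\|g\|_\Gamma+\|v\|_1)$.

Fix $r_0\in(4/3,\min\{2,\hat q\})$. All terms of $F$ other than $b\cdot\nabla v$ lie in $L^{r_0}(\Omega)$. If $v\in H^t(\Omega)$ with $1\le t\le3/2$, then $\nabla v\in L^{2/(2-t)}(\Omega)^2$, and therefore
\begin{equation}\label{E3.2}
b\cdot\nabla v\in L^{2/(3-t')}(\Omega),\qquad t'=t+1-2/\hat p .
\end{equation}
We start from $t=1$ and $G\in L^{4/3}(\Gamma)\hookrightarrow H^{-1/4}(\Gamma)$. Lemma \ref{L3.1}(a) gives $v\in H^t(\Omega)$ for $t=\min\{5/4,2-2/\hat p\}>1$. Hence $v\in C(\bar\Omega)$ and $G\in L^2(\Gamma)$. From now on, \eqref{E3.2} and Lemma \ref{L3.1}(a) improve $t$ to $\min\{t',3/2\}$. After finitely many steps $v\in H^{3/2}(\Omega)$, and then \eqref{E3.2} shows that $F\in L^r(\Omega)$ for some $r>4/3$.

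Let $v_1$ solve $Av_1+v_1=F$ with $\partial_{n_A}v_1=0$. Since $\lambda>1/2$, Lemma \ref{L3.1}(a) gives $v_1\in H^t(\Omega)$ for some $t>3/2$. Its trace is continuous and of class $H^1$ on each side, so it lies in $H^1(\Gamma)$. Finally, $v-v_1$ solves \eqref{E3.1} with data $v_1$ and $G$, and Lemma \ref{L3.1}(b) applies to it.
\end{proof}

We next recall the similarity principle of Bers and Nirenberg \cite{BN} and Bojarski \cite[Section 4]{Boj}. The symbols $\partial$ and $\bar\partial$ denote the complex derivatives.

\begin{lemma}\label{L3.3}
Let $B$ be a disc, and let $W\in H^1(B;\mathbb C)$ satisfy $|\bar\partial W|\le k|\partial W|+\gamma|W|$ a.e., where $k<1$ and $\gamma\in L^p(B)$ for some $p>2$. Then $W=e^{\phi}\,(H\circ\chi)$ with $\phi$ continuous, $\chi$ a homeomorphism onto a plane domain, and $H$ holomorphic. In particular, $W$ is continuous, and either $W\equiv0$ or its zeros have no accumulation point in $B$.
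\end{lemma}

In the next proof, the use of a positive multiplier and a stream function follows the interior argument of Alessandrini \cite{Ale}. A reflection extends it to $\Gamma$, including the corners. For boundary unique continuation in Robin problems by other methods, see Li \cite{Li}.

\begin{theorem}\label{T3.4}
Every $\psi\in\ker\cA^*\setminus\{0\}$ has only finitely many zeros on $\Gamma$.
\end{theorem}

\begin{proof}
By Theorem \ref{T3.2}, $\psi$ is continuous. Fix $x_0\in\bar\Omega$. Let $\varrho$ be so small that $D=\Omega\cap B_\varrho(x_0)$ is a disc or a circular sector with centre $x_0$.

\emph{Step 1: Removal of the zero order term.}
Let $\cS_0$ be the solution operator of $Av+v=F$, $\partial_{n_A}v=0$. By Lemma \ref{L3.1}(a), it maps $L^{4/3}(\Omega)$ continuously into $H^{3/2}(\Omega)\hookrightarrow W^{1,4}(\Omega)\cap C(\bar\Omega)$. Consider on $H^{3/2}(\Omega)$ the affine map
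\[
\xi\mapsto-\cS_0\big(1_D\,(b\cdot\nabla\xi+(a_0-1)\xi+a_0)\big).
\]
Its Lipschitz constant is at most $C(\|b\|_{L^2(D)^2}+\|a_0-1\|_{L^{4/3}(D)})$, and its value at $0$ has norm at most $C\|a_0\|_{L^{4/3}(D)}$. For small $\varrho$ it therefore has a fixed point with $|\xi|\le1/2$. The function $w=1+\xi$ satisfies $a(w,z)=0$ for all $z\in H^1(\Omega)$ that vanish outside $D$.

Put $v=\psi/w\in H^1(\Omega)\cap C(\bar\Omega)$. For every Lipschitz function $\zeta$ with compact support in $B_\varrho(x_0)$, the symmetry of $\mA$ gives
\begin{equation}\label{E3.3}
0=a(w\zeta,\psi)-a(w,\zeta\psi)=\int_DV\cdot\nabla\zeta\dx,\qquad V=w^2(\mA\nabla v+bv).
\end{equation}
For some $\gamma\in L^{\hat p}$, the field $V$ satisfies
\begin{equation}\label{E3.4}
|V|\le C|\nabla v|+\gamma|v|,\qquad V\cdot\nabla v\ge c|\nabla v|^2-\gamma^2v^2 .
\end{equation}

\emph{Step 2: Reduction to a disc.}
If $x_0\in\Omega$, let $B=D$. If $x_0\in\Gamma$, a rigid motion followed by a rescaling of the polar angle is a bi-Lipschitz map of $D$ onto the upper half of $B=B_\varrho(0)$. We transport $v$ by composition and $V$ by the Piola transformation. This preserves \eqref{E3.3} and, with other $C$, $c$ and $\gamma$, also \eqref{E3.4}. We then extend $v$ and $V_1$ evenly, and $V_2$ oddly, in $x_2$. The test functions in \eqref{E3.3} need not vanish on the diameter. So in both cases $\nabla\cdot V=0$ in $B$, and \eqref{E3.4} holds in $B$.

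Let $\tilde v\in H^1(B)$ satisfy $\nabla\tilde v=(-V_2,V_1)$, and put $W=v+i\tilde v$. Then
\[
2(|\partial W|^2+|\bar\partial W|^2)=|\nabla v|^2+|V|^2,\qquad |\partial W|^2-|\bar\partial W|^2=V\cdot\nabla v .
\]
By \eqref{E3.4}, $|\nabla v|^2+|V|^2\le L\,V\cdot\nabla v+C\gamma^2v^2$ for some $L>2$. Hence
\[
|\bar\partial W|^2\le\frac{L-2}{L+2}|\partial W|^2+C\gamma^2|W|^2 .
\]
Thus Lemma \ref{L3.3} applies, whatever additive constant is chosen in $\tilde v$.

\emph{Step 3: Conclusion.}
Let $Z$ be the interior of $\{x\in\Omega:\psi(x)=0\}$, and suppose that $x_0\in\bar Z\cap\Omega$. Then $v$ and $V$ vanish on a small disc in $B$, and we may choose $\tilde v=0$ there. Lemma \ref{L3.3} gives $W\equiv0$, so $x_0\in Z$. As $\Omega$ is connected and $\psi\ne0$, the set $Z$ is empty.

Now let $x_0\in\Gamma$. By the parities of $V_1$ and $V_2$, we may choose $\tilde v$ odd in $x_2$. Since $W$ is continuous, $W=v$ on the diameter $x_2=0$. Since $Z$ is empty, $W\not\equiv0$. Therefore the zeros of $\psi|_\Gamma$ do not accumulate at $x_0$. The claim follows from the compactness of $\Gamma$.
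\end{proof}

\begin{corollary}\label{C3.5}
For every $m>0$ there is $C_m$, depending only on $m$ and the structural data, such that for every measurable $I\subset\Gamma$ with $|I|\ge m$,
\[
\|z\|_1\le C_m\big(\|\cA^*z\|_{H^1(\Omega)'}+\|z\|_{L^1(I)}\big)\quad\forall z\in H^1(\Omega).
\]
\end{corollary}

\begin{proof}
Suppose not. Then there are coefficients $b_k$, $a_{0,k}$ satisfying Assumption \ref{A2.1} with the same $K$, sets $I_k$ with $|I_k|\ge m$, and functions $z_k$ with $\|z_k\|_1=1$, such that $\cA_k^*z_k\to0$ and $\|z_k\|_{L^1(I_k)}\to0$.

We pass to a subsequence along which $b_k$, $a_{0,k}$, $\nabla\cdot b_k$ and $b_k\cdot n$ converge weakly in their spaces. The limit coefficients satisfy Assumption \ref{A2.1}; let $a$ be their bilinear form. We may also assume that $1_{I_k}\rightharpoonup\chi$ in $L^2(\Gamma)$ and $z_k\rightharpoonup\psi$ in $H^1(\Omega)$. Then $z_k\to\psi$ in $L^2(\Gamma)$ and in $L^r(\Omega)$ for all $r<\infty$.

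From \eqref{E2.3} we get $\sigma\|\psi\|_\Omega^2\ge\Lambda/2$, so $\psi\neq0$. For fixed $y\in H^1(\Omega)$, we have $z_k\nabla y\to\psi\nabla y$ in $L^{\hat p'}(\Omega)^2$ and $z_ky\to\psi y$ in $L^{\hat q'}(\Omega)$. Hence $a(y,\psi)=0$. Finally, $\chi\ge0$, $\int_\Gamma\chi\dx\ge m$ and $\int_\Gamma\chi|\psi|\dx=0$. So $\psi$ vanishes on a subset of $\Gamma$ of positive measure, contrary to Theorem \ref{T3.4}.
\end{proof}

\section{Discretization}\label{S4}

Let $\{\mathcal T_h\}$ be conforming triangulations of $\Omega$ whose angles are bounded above by a fixed number less than $\pi$. The largest element diameter is $h$. Let $Y_h$ be the space of continuous piecewise linear functions, and $U_h$ the space of functions on $\Gamma$ that are constant on each boundary edge. We denote by $Q_h$ the $L^2(\Gamma)$ projection onto $U_h$. It maps $\uad$ into $\uadh=U_h\cap\uad$.

By Babu\v ska and Aziz \cite{BA}, $\inf_{z_h\in Y_h}\|v-z_h\|_1\le Ch\|v\|_{H^2(\Omega)}$. Interpolation, applied to the $H^1(\Omega)$ orthogonal projection onto $Y_h$, gives
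\begin{equation}\label{E4.1}
\inf_{z_h\in Y_h}\|v-z_h\|_1\le Ch^{1/2}\|v\|_{H^{3/2}(\Omega)} .
\end{equation}
For fixed $v\in H^{3/2}(\Omega)$ the left side is $o(h^{1/2})$, because $H^2(\Omega)$ is dense in $H^{3/2}(\Omega)$. Poincar\'e's inequality on the edges, interpolation and the trace theorem give
\begin{equation}\label{E4.2}
\|v-Q_hv\|_\Gamma\le h\|v'\|_\Gamma,\qquad\|z-Q_hz\|_\Gamma\le Ch^{1/2}\|z\|_1
\end{equation}
for $v\in H^1(\Gamma)$ and $z\in H^1(\Omega)$. Here $v'$ is the derivative with respect to arc length.

Let $\cS(f,g)$ and $\cS^*(f,g)$ be the solutions $v$ of $a_\sigma(v,\cdot)=\ell$ and $a_\sigma(\cdot,v)=\ell$, where $\ell=(f,\cdot)_\Omega+(g,\cdot)_\Gamma$. By \eqref{E2.3} and Theorem \ref{T3.2}, both satisfy
\begin{equation}\label{E4.3}
\|v\|_{H^{3/2}(\Omega)}+\|v\|_{H^1(\Gamma)}\le C(\|f\|_\Omega+\|g\|_\Gamma).
\end{equation}
We measure the energy norm error by the smallest number $\eta_h\ge h$ such that both solutions satisfy
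\[
\inf_{z_h\in Y_h}\|v-z_h\|_1\le\eta_h\big(\|f\|_\Omega+\|g\|_{H^{1/2}(\Gamma)}\big)\quad\forall f\in L^2(\Omega),\ g\in H^{1/2}(\Gamma).
\]

A shape regular family is called \emph{graded} with parameters $\mu_j\in(0,1]$ if the element diameters are comparable to $h^{1/\mu_j}$ for elements touching $S_j$, to $h\operatorname{dist}(T,S_j)^{1-\mu_j}$ for the other elements $T$ near $S_j$, and to $h$ elsewhere. Quasi-uniform families correspond to $\mu_j=1$.

\begin{lemma}\label{L4.1}
We have $\eta_h\le Ch^{1/2}$. Suppose in addition that $a_0,\nabla\cdot b\in L^2(\Omega)$, that $b\cdot n$ is of class $H^{1/2}$ on each side, and that the meshes are graded. Then $\eta_h=O(h^s)$ for every $s\in(0,1]$ with $s<\lambda_j/\mu_j$ for all $j$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{E4.1} and \eqref{E4.3}. For the second, put $\beta_j=1-s\mu_j$, so that $0\le\beta_j<1$ and $\beta_j>1-\lambda_j$. Each of the two solutions $v$ is bounded. It solves the state or adjoint equation in which $a_0$ is replaced by the constant $\Lambda$ and the source is $f+(\Lambda-a_0-\sigma)v\in L^2(\Omega)$. For these equations, \cite[Theorems 3.4(c) and 3.5(c)]{AMR} bound $v$ by the data in $W^{2,2}_{\vec\beta}(\Omega)$, the $H^2$ space with weight $|x-S_j|^{\beta_j}$ near $S_j$. On this space the Lagrange interpolation error in $H^1(\Omega)$ is $O(h^s)$ by \cite[Lemma 4.1]{AMR}.
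\end{proof}

Since the Galerkin projections for $a$ may not exist, we use those for $a_\sigma$. Define $R_h,R_h^*:H^1(\Omega)\to Y_h$ by $a_\sigma(v-R_hv,z_h)=0=a_\sigma(z_h,v-R_h^*v)$ for all $z_h\in Y_h$. Equivalently,
\begin{equation}\label{E4.4}
\begin{aligned}
a(R_hv,z_h)&=a(v,z_h)+\sigma(v-R_hv,z_h)_\Omega,\\
a(z_h,R_h^*v)&=a(z_h,v)+\sigma(v-R_h^*v,z_h)_\Omega .
\end{aligned}
\end{equation}

\begin{lemma}\label{L4.2}
Let $R\in\{R_h,R_h^*\}$, $v\in H^1(\Omega)$ and $d=\inf_{z_h\in Y_h}\|v-z_h\|_1$. Then
\[
\|v-Rv\|_1\le Cd,\qquad\|v-Rv\|_\Omega\le C\eta_hd\le Ch^{1/2}d,\qquad\|v-Rv\|_\Gamma\le Ch^{1/2}d .
\]
If $v\in H^{3/2}(\Omega)$, the last two errors are bounded by $Ch\|v\|_{H^{3/2}(\Omega)}$, and for fixed $v$ they are $o(h)$.
\end{lemma}

\begin{proof}
The first bound is C\'ea's lemma. Let $e=v-R_hv$ and $\phi=\cS^*(f,g)$. For all $z_h\in Y_h$,
\[
(f,e)_\Omega+(g,e)_\Gamma=a_\sigma(e,\phi-z_h)\le Cd\,\|\phi-z_h\|_1 .
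\]
The choice $(f,g)=(e,0)$ gives the second bound. The choice $(0,e|_\Gamma)$, together with \eqref{E4.1} and \eqref{E4.3}, gives the third. For $R_h^*$ we use $\cS$ instead of $\cS^*$. The last statement follows from \eqref{E4.1} and the sentence after it.
\end{proof}

For $p_h\in Y_h$, define
\[
|p_h|_*=\sup\{a(z_h,p_h):z_h\in Y_h,\ \|z_h\|_1\le1\}.
\]
The next proof is a variant of the argument of Schatz \cite{Sch}.

\begin{theorem}\label{T4.3}
For all $p_h\in Y_h$,
\begin{equation}\label{E4.5}
\|\cA^*p_h\|_{H^1(\Omega)'}\le C\big(|p_h|_*+h^{1/2}\|p_h\|_\Omega\big).
\end{equation}
For every $m>0$ there are $C_m,h_m>0$, depending only on $m$ and the structural data, such that for $h\le h_m$ and every measurable $I\subset\Gamma$ with $|I|\ge m$,
\begin{equation}\label{E4.6}
\|p_h\|_1\le C_m\big(|p_h|_*+\|Q_hp_h\|_{L^1(I)}\big)\quad\forall p_h\in Y_h .
\end{equation}
If $\cA$ is invertible, then $\|p_h\|_1\le C|p_h|_*$ for $h\le h_0$, where $C$ and $h_0$ also depend on $\|\cA^{-1}\|$.
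\end{theorem}

\begin{proof}
By \eqref{E4.4}, $a(z,p_h)=a(R_hz,p_h)-\sigma(z-R_hz,p_h)_\Omega$ for all $z\in H^1(\Omega)$. Lemma \ref{L4.2} then gives \eqref{E4.5}. Corollary \ref{C3.5}, \eqref{E4.5} and \eqref{E4.2} yield \eqref{E4.6} with an additional multiple of $h^{1/2}\|p_h\|_1$ on the right. This term is absorbed for small $h$. If $\cA$ is invertible, we use $\|z\|_1\le\|\cA^{-1}\|\,\|\cA^*z\|_{H^1(\Omega)'}$ in place of Corollary \ref{C3.5}.
\end{proof}

\section{Analysis of the control problem}\label{S5}

A pair $(y,u)\in H^1(\Omega)\times\uad$ that satisfies \eqref{E2.1} is called \emph{feasible}, and so is its control $u$. By Lemma \ref{L2.3}, $u\in\uad$ is feasible if and only if $(u,\psi)_\Gamma=0$ for all $\psi\in\ker\cA^*$. We assume from now on that a feasible pair exists, and we set
\[
M_d=\|y_d\|_\Omega+\|g_\varphi\|_\Gamma+\inf\{\|y\|_\Omega+\|u\|_\Gamma:(y,u)\text{ feasible}\}.
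\]
If $u_a\le0\le u_b$, then $(0,0)$ is feasible and the infimum is zero.

For $m,\delta>0$, a feasible pair $(\hat y,\hat u)$ is called \emph{$(m,\delta)$-inactive} if the set
\begin{equation}\label{E5.1}
I=\{x\in\Gamma:u_a+\delta\le\hat u(x)\le u_b-\delta\}
\end{equation}
has measure at least $m$. Such a pair exists for some $m,\delta$ if and only if there is more than one feasible control. Indeed, the mean of two feasible controls lies strictly between the bounds wherever they differ. Conversely, since $\ker\cA^*$ has finite dimension, there is a non-zero function orthogonal to it, supported in $I$ and bounded by $\delta$, and we may add it to $\hat u$.

We write $\Pi=\operatorname{Proj}_{[u_a,u_b]}$.

\begin{theorem}\label{T5.1}
Problem \Pb{} has a unique solution $(\bar y,\bar u)$, and $\|\bar y\|_1+\|\bar u\|_\Gamma\le CM_d$. If there is more than one feasible control, then there is $\bar\varphi\in H^1(\Omega)$ such that
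\begin{align}
a(z,\bar\varphi)&=(\bar y-y_d,z)_\Omega+(g_\varphi,z)_\Gamma&&\forall z\in H^1(\Omega),\label{E5.2}\\
(\bar\varphi+\nu\bar u,u-\bar u)_\Gamma&\ge0&&\forall u\in\uad .\label{E5.3}
\end{align}
For every such $\bar\varphi$ we have $\bar u=\Pi(-\bar\varphi/\nu)$ and
\begin{equation}\label{E5.4}
\|\bar y\|_{H^{3/2}(\Omega)}+\|\bar\varphi\|_{H^{3/2}(\Omega)}+\|\bar\varphi\|_{H^1(\Gamma)}+\|\bar u\|_{H^1(\Gamma)}\le C(M_d+\|\bar\varphi\|_1).
\end{equation}
Conversely, a feasible pair that satisfies \eqref{E5.2} and \eqref{E5.3} for some $\bar\varphi$ is optimal.
\end{theorem}

\begin{proof}
The feasible set is closed and convex, and $J$ is continuous and strictly convex. By \eqref{E2.4} and Young's inequality, feasible pairs satisfy
\begin{equation}\label{E5.5}
J(y,u)\ge c\big(\|y\|_1^2+\|u\|_\Gamma^2\big)-C\big(\|y_d\|_\Omega^2+\|g_\varphi\|_\Gamma^2\big).
\end{equation}
Also by \eqref{E2.4}, the infimum of $J$ is at most $CM_d^2$. This proves the first statement.

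Let $(\hat y,\hat u)$ be $(m,\delta)$-inactive. The restrictions to $\ker\cA^*$ of the functionals $(u,\cdot)_\Gamma$, $u\in\uad$, form a convex subset of a finite-dimensional space. We claim that $0$ is an interior point of this set. Otherwise there is $\psi\in\ker\cA^*\setminus\{0\}$ with $(u,\psi)_\Gamma\ge0$ for all $u\in\uad$. Taking $u=\hat u-\delta1_I\sign\psi$ gives $\psi=0$ a.e. on $I$, contrary to Theorem \ref{T3.4}.

By the claim and Lemma \ref{L2.3}, the set $\{\cA y-(u,\cdot)_\Gamma:y\in H^1(\Omega),\ u\in\uad\}$ is a neighbourhood of $0$ in $H^1(\Omega)'$. This is the constraint qualification under which the theorem of Zowe and Kurcyusz \cite{ZK} provides a Lagrange multiplier for \eqref{E2.1}. We obtain \eqref{E5.2} and \eqref{E5.3}, and these conditions are sufficient by convexity. The projection formula is equivalent to \eqref{E5.3}. Estimate \eqref{E5.4} follows from Theorem \ref{T3.2} and $|\bar u'|\le|\bar\varphi'|/\nu$.
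\end{proof}

The discrete problem is
\[
\Pbh\quad\min\big\{J(y_h,u_h):(y_h,u_h)\in Y_h\times\uadh,\ a(y_h,z_h)=(u_h,z_h)_\Gamma\ \forall z_h\in Y_h\big\}.
\]
It coincides with the discrete problem of \cite{AMR} whenever the discrete state equation is uniquely solvable. It is a strictly convex quadratic program with linear constraints. So if it has a feasible pair, it has a unique solution $(\bar y_h,\bar u_h)$, and there is $\bar\varphi_h\in Y_h$ with
\begin{align}
a(z_h,\bar\varphi_h)&=(\bar y_h-y_d,z_h)_\Omega+(g_\varphi,z_h)_\Gamma&&\forall z_h\in Y_h,\label{E5.6}\\
(\bar\varphi_h+\nu\bar u_h,u_h-\bar u_h)_\Gamma&\ge0&&\forall u_h\in\uadh .\label{E5.7}
\end{align}
The last condition means $\bar u_h=\Pi(-Q_h\bar\varphi_h/\nu)$. The adjoint states need not be unique, and what follows holds for any choice of them.

\begin{lemma}\label{L5.2}
Let $(\hat y,\hat u)$ be $(m,\delta)$-inactive, and let
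\[
\|y_d\|_\Omega+\|g_\varphi\|_\Gamma+\|\hat y\|_\Omega+\|\hat u\|_\Gamma\le M .
\]
There are $h_0,C>0$, depending only on $m$, $\delta$, $M$ and the structural data, such that for $h\le h_0$ problem \Pbh{} has a unique solution and
\[
\|\bar\varphi\|_1+\|\bar\varphi_h\|_1+\|\bar y_h\|_1+\|\bar u_h\|_\Gamma\le C .
\]
\end{lemma}

\begin{proof}
In this proof the constants may depend on $m$, $\delta$ and $M$. Let $I$ be the set \eqref{E5.1}. For $p_h\in Y_h$ put
\[
v_h=Q_h(\hat u-\delta1_I\sign Q_hp_h)\in\uadh .
\]
Then $\|v_h\|_\Gamma\le C$ and $(v_h,p_h)_\Gamma=(\hat u,Q_hp_h)_\Gamma-\delta\|Q_hp_h\|_{L^1(I)}$. Since $(\hat u,p_h)_\Gamma=a(\hat y,p_h)$, it follows from \eqref{E4.2}, \eqref{E4.4} and Lemma \ref{L4.2} that
\[
\delta\|Q_hp_h\|_{L^1(I)}\le a(R_h\hat y,p_h)-(v_h,p_h)_\Gamma+Ch^{1/2}\|p_h\|_1 .
\]
Together with \eqref{E4.6}, this gives for small $h$
\begin{equation}\label{E5.8}
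c\|p_h\|_1\le\delta|p_h|_*+a(R_h\hat y,p_h)-(v_h,p_h)_\Gamma .
\end{equation}

Suppose that \Pbh{} has no feasible pair. Then $0$ does not belong to the convex subset of $Y_h'$ formed by the functionals $(u_h,\cdot)_\Gamma-a(y_h,\cdot)$, where $y_h\in Y_h$ and $u_h\in\uadh$. By separation, there is $p_h\ne0$ at which all these functionals are non-negative. Thus $|p_h|_*=0$ and $(v_h,p_h)_\Gamma\ge0$, which contradicts \eqref{E5.8}.

Now take $p_h=\bar\varphi_h$, and put $X^2=\|\bar y_h\|_\Omega^2+\nu\|\bar u_h\|_\Gamma^2$. The proof of \eqref{E2.4} applies to discrete pairs, so $\|\bar y_h\|_1\le CX$. By \eqref{E5.6}, $|\bar\varphi_h|_*\le C(1+X)$. The discrete state equation, \eqref{E5.6} and \eqref{E5.7} give
\begin{align*}
a(R_h\hat y,\bar\varphi_h)&-(v_h,\bar\varphi_h)_\Gamma=a(R_h\hat y-\bar y_h,\bar\varphi_h)-(v_h-\bar u_h,\bar\varphi_h)_\Gamma\\
&\le(\bar y_h-y_d,R_h\hat y-\bar y_h)_\Omega+(g_\varphi,R_h\hat y-\bar y_h)_\Gamma+\nu(\bar u_h,v_h-\bar u_h)_\Gamma\\
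&\le C(1+X)-X^2 .
\end{align*}
By \eqref{E5.8}, $c\|\bar\varphi_h\|_1+X^2\le C(1+X)$, which bounds $X$ and $\|\bar\varphi_h\|_1$. The same computation bounds $\|\bar\varphi\|_1$, if we replace $Q_h$ and $R_h$ by the identity and use \eqref{E5.2}, \eqref{E5.3} and Corollary \ref{C3.5}.
\end{proof}

For the error analysis we write
\[
\rho=\bar y-R_h\bar y,\qquad\rho^*=\bar\varphi-R_h^*\bar\varphi,\qquad e_h=\bar y_h-R_h\bar y,\qquad p_h=\bar\varphi_h-R_h^*\bar\varphi .
\]
Thus $\bar y_h-\bar y=e_h-\rho$ and $\bar\varphi_h-\bar\varphi=p_h-\rho^*$. By \eqref{E4.4}, for all $z_h\in Y_h$,
\begin{align}
a(e_h,z_h)&=(\bar u_h-\bar u,z_h)_\Gamma-\sigma(\rho,z_h)_\Omega,\label{E5.9}\\
a(z_h,p_h)&=(e_h-\rho-\sigma\rho^*,z_h)_\Omega .\label{E5.10}
\end{align}
Computing $a(e_h,p_h)$ from both equations, we find
\begin{equation}\label{E5.11}
\|e_h\|_\Omega^2=(\bar u_h-\bar u,p_h)_\Gamma+(\rho+\sigma\rho^*,e_h)_\Omega-\sigma(\rho,p_h)_\Omega .
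\end{equation}
Our first estimate needs no information on the inactive set of $\bar u$.

\begin{theorem}\label{T5.3}
Under the assumptions of Lemma \ref{L5.2}, and with constants depending on the same quantities,
\[
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|_\Omega\le C\eta_h\quad\forall h\le h_0 .
\]
\end{theorem}

\begin{proof}
We have $\bar y=\cS(\sigma\bar y,\bar u)$. So Lemmas \ref{L5.2} and \ref{L4.2} and \eqref{E5.4} give
\[
\|p_h\|_1\le C,\qquad\|\rho\|_\Omega\le C\eta_h^2,\qquad\|\rho\|_\Omega+\|\rho^*\|_\Omega+\|\rho^*\|_\Gamma\le Ch .
\]
By \eqref{E5.6}, $\bar\varphi_h=R_h^*\phi$ with $\phi=\cS^*(\bar y_h-y_d+\sigma\bar\varphi_h,g_\varphi)$. Hence, by \eqref{E4.3}, Lemma \ref{L4.2} and \eqref{E4.2},
\[
\|\bar\varphi_h-Q_h\bar\varphi_h\|_\Gamma\le\|R_h^*\phi-\phi\|_\Gamma+\|\phi-Q_h\phi\|_\Gamma\le Ch .
\]
We add \eqref{E5.3} with $u=\bar u_h$ and \eqref{E5.7} with $u_h=Q_h\bar u$. Since $Q_h\bar u-\bar u$ is orthogonal to $U_h$, we get
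\begin{align*}
\nu\|\bar u-\bar u_h\|_\Gamma^2&\le(\bar\varphi-\bar\varphi_h,\bar u_h-\bar u)_\Gamma+(\bar\varphi_h-Q_h\bar\varphi_h,Q_h\bar u-\bar u)_\Gamma\\
&\le(\rho^*-p_h,\bar u_h-\bar u)_\Gamma+Ch^2 .
\end{align*}
When we add \eqref{E5.11}, the boundary terms containing $p_h$ cancel. This leaves
\[
\|e_h\|_\Omega^2+\nu\|\bar u-\bar u_h\|_\Gamma^2\le Ch\big(\|e_h\|_\Omega+\|\bar u-\bar u_h\|_\Gamma\big)+C\eta_h^2 ,
\]
and Young's inequality completes the proof.
\end{proof}

The loss of order in this proof comes from the term $(\rho,p_h)_\Omega$, where we only used that $p_h$ is bounded. The main result rests on showing that $p_h$ is small. Its condition (i) holds for some $m,\delta$ exactly when $\{u_a<\bar u<u_b\}$ has positive measure.

\begin{theorem}\label{T5.4}
Let Assumption \ref{A2.1} hold, let $y_d\in L^2(\Omega)$ and $g_\varphi\in L^2(\Gamma)$, and let \Pb{} have a feasible pair. Suppose that
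\begin{itemize}
\item[\textup{(i)}] the solution $(\bar y,\bar u)$ is $(m,\delta)$-inactive, or
\item[\textup{(ii)}] the operator $\cA$ is invertible.
\end{itemize}
Then there are $h_0,C>0$ such that, for $h\le h_0$, problem \Pbh{} has a unique solution and
\begin{equation}\label{E5.12}
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|_\Omega+\|\bar\varphi-\bar\varphi_h\|_\Gamma\le ChM_d .
\end{equation}
In case \textup{(i)}, $C$ depends only on $m$ and the structural data, while $h_0$ also depends on $\delta$ and on an upper bound for $M_d$. In case \textup{(ii)}, both depend only on $\|\cA^{-1}\|$ and the structural data.

Moreover, for a fixed problem and $h\to0$,
\begin{gather}
\|Q_h\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|_\Omega+\|\bar\varphi-\bar\varphi_h\|_\Gamma=o(h),\label{E5.13}\\
\|\bar u-\bar u_h\|_\Gamma=\Big(\frac1{12}\sum_E|E|^2\|\bar u'\|_{L^2(E)}^2\Big)^{1/2}+o(h),\label{E5.14}
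\end{gather}
where the sum runs over the boundary edges.
\end{theorem}

\begin{proof}
In both cases there is more than one feasible control, so $\bar\varphi$ exists. In case (i), let $I$ be the set \eqref{E5.1} for $\hat u=\bar u$. Then $\bar\varphi=-\nu\bar u$ on $I$, so Corollary \ref{C3.5} gives $\|\bar\varphi\|_1\le CM_d$. Lemma \ref{L5.2} gives the solvability of \Pbh. In case (ii), the bound for $\bar\varphi$ follows from \eqref{E5.2}, and the discrete state equation is uniquely solvable by Theorem \ref{T4.3}. In both cases all norms in \eqref{E5.4} are at most $CM_d$.

\emph{Step 1: Consistency.}
Put $v=-\bar\varphi/\nu$, $\tilde u_h=\Pi(Q_hv)$ and
\[
\varepsilon_h=\|\rho\|_\Omega+\|\rho^*\|_\Omega+\|\rho^*\|_\Gamma+\|\tilde u_h-Q_h\bar u\|_\Gamma+h^{1/2}\|\bar u-Q_h\bar u\|_\Gamma .
\]
Since $\bar u=\Pi(v)$ and $\Pi$ is non-expansive, on each boundary edge $E$ we have
\begin{equation}\label{E5.15}
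\|\tilde u_h-Q_h\bar u\|_{L^2(E)}\le\|\tilde u_h-\bar u\|_{L^2(E)}\le h\|v'\|_{L^2(E)} .
\end{equation}
With Lemma \ref{L4.2} and \eqref{E4.2}, this gives $\varepsilon_h\le ChM_d$.

We also have $\varepsilon_h=o(h)$. Only the fourth term needs an argument. Let $Z$ be the closed subset of $\Gamma$ on which $v\in\{u_a,u_b\}$. If a closed edge $E$ does not meet $Z$, then $\Pi$ is affine on the interval $v(E)$, so $\tilde u_h=Q_h\bar u$ on $E$. The other edges lie in $Z_h=\{x\in\Gamma:\operatorname{dist}(x,Z)\le h\}$. As $v'=0$ a.e. on $Z$, we have $\|v'\|_{L^2(Z_h)}\to0$. The claim now follows from \eqref{E5.15}.

\emph{Step 2: An energy inequality.}
Let $w_h=\bar u_h-\tilde u_h$ and $X_h=\|e_h\|_\Omega+\|w_h\|_\Gamma$. The pointwise inequality $(\Pi s-\Pi t)^2\le(s-t)(\Pi s-\Pi t)$ gives
\[
\nu\|w_h\|_\Gamma^2\le(Q_h(\bar\varphi-\bar\varphi_h),w_h)_\Gamma=(\rho^*-p_h,w_h)_\Gamma .
\]
Adding \eqref{E5.11}, we obtain
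\[
\|e_h\|_\Omega^2+\nu\|w_h\|_\Gamma^2\le(\rho^*,w_h)_\Gamma+(\rho+\sigma\rho^*,e_h)_\Omega+(\tilde u_h-\bar u,p_h)_\Gamma-\sigma(\rho,p_h)_\Omega .
\]
By \eqref{E4.2},
\[
(\tilde u_h-\bar u,p_h)_\Gamma=(\tilde u_h-Q_h\bar u,p_h)_\Gamma+(Q_h\bar u-\bar u,p_h-Q_hp_h)_\Gamma\le C\varepsilon_h\|p_h\|_1 .
\]
Therefore
\begin{equation}\label{E5.16}
X_h^2\le C\varepsilon_h\big(X_h+\|p_h\|_1\big).
\end{equation}

\emph{Step 3: Stability of the adjoint state.}
We claim that, for $h\le h_0$,
\begin{equation}\label{E5.17}
\|p_h\|_1\le C(X_h+\varepsilon_h).
\end{equation}
By \eqref{E5.10}, $|p_h|_*\le C(X_h+\varepsilon_h)$. In case (ii), the claim thus follows from Theorem \ref{T4.3}.

In case (i), Theorem \ref{T5.3}, the bound $\eta_h\le Ch^{1/2}$ and \eqref{E5.15} give
\[
\|\bar u-\bar u_h\|_\Gamma^2+\|\bar u-\tilde u_h\|_\Gamma^2\le C'h ,
\]
where $C'$ also depends on $\delta$ and on the bound for $M_d$. Consider the set
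\[
I_h=\{x\in I:|\bar u-\bar u_h|<\delta\text{ and }|\bar u-\tilde u_h|<\delta\}.
\]
By Chebyshev's inequality, $|I_h|\ge m/2$ as soon as $C'h\le m\delta^2/2$. On $I_h$, both $\bar u_h$ and $\tilde u_h$ lie strictly between the bounds. So there $\nu\bar u_h=-Q_h\bar\varphi_h$ and $\nu\tilde u_h=-Q_h\bar\varphi$, and hence
\[
Q_hp_h=Q_h\rho^*-\nu w_h\quad\text{on }I_h .
\]
Estimate \eqref{E4.6}, applied with $I_h$ and $m/2$, gives \eqref{E5.17}. Note that $C'$ enters only the threshold $h_0$.

\emph{Step 4: Conclusion.}
From \eqref{E5.16} and \eqref{E5.17} we get $X_h+\|p_h\|_1\le C\varepsilon_h$. So the left side of \eqref{E5.13} is at most $C\varepsilon_h$. Step 1 and \eqref{E4.2} now prove \eqref{E5.12} and \eqref{E5.13}.

It remains to prove \eqref{E5.14}, and by \eqref{E5.13} we may replace $\bar u_h$ there by $Q_h\bar u$. The two seminorms
\[
u\mapsto\|u-Q_hu\|_\Gamma,\qquad u\mapsto\Big(\frac1{12}\sum_E|E|^2\|u'\|^2_{L^2(E)}\Big)^{1/2}
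\]
are bounded by $h\|u'\|_\Gamma$ on $H^1(\Gamma)$. They agree at the piecewise linear nodal interpolant of $\bar u$, whose derivative is $Q_h(\bar u')$. Their values at $\bar u$ therefore differ by at most $2h\|\bar u'-Q_h(\bar u')\|_\Gamma=o(h)$.
\end{proof}

By \eqref{E5.14}, the order is exactly one whenever $\bar u$ is not constant and the meshes are quasi-uniform. For well-posed state equations, related best approximation results in other norms are due to Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW}.

When $0$ lies strictly between the bounds, we obtain estimates that need no knowledge of $\bar u$ or of the spectrum, and no restriction on $h$.

\begin{corollary}\label{C5.5}
Let $u_a<0<u_b$. Then \Pb{} and, for every $h$, \Pbh{} are uniquely solvable, and
\[
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|_\Omega\le C\eta_h .
\]
Here $C$ depends only on the structural data, on $\min\{1,-u_a,u_b\}$ and on a bound for $\|y_d\|_\Omega+\|g_\varphi\|_\Gamma$. If $\uad=L^2(\Gamma)$, then for every $h$
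\[
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|_\Omega\le Ch\big(\|y_d\|_\Omega+\|g_\varphi\|_\Gamma\big),
\]
where $C$ depends only on the structural data.
\end{corollary}

\begin{proof}
The pair $(0,0)$ is feasible for both problems, and it is $(|\Gamma|,\delta)$-inactive with $\delta=\min\{1,-u_a,u_b\}$. For $h\le h_0$, the first estimate is therefore Theorem \ref{T5.3}. Without bounds, the solutions depend linearly on $(y_d,g_\varphi)$, so we may assume $M_d=1$. Theorem \ref{T5.4}(i) with $m=|\Gamma|$ and $\delta=1$ then gives the second estimate for $h\le h_0$.

Inequality \eqref{E5.5} also holds for discrete pairs. So $J(\bar y_h,\bar u_h)\le J(0,0)$ implies $\|\bar y_h\|_1+\|\bar u_h\|_\Gamma\le CM_d$. For $h>h_0$, both estimates follow from this bound and $\eta_h\ge h>h_0$.
\end{proof}

\begin{remark}\label{R5.6}
Suppose that neither (i) nor (ii) holds in Theorem \ref{T5.4}. If there is more than one feasible control, then $\bar u$ is continuous by Theorem \ref{T5.1} and takes only the values $u_a$ and $u_b$. As $\Gamma$ is connected, $\bar u\equiv u_a$ or $\bar u\equiv u_b$, and Theorem \ref{T5.3} applies. The only other possibility is that there is a single feasible control.
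\end{remark}

\section{Two examples}\label{S6}

We show that order one can fail in each of the two cases of Remark \ref{R5.6}. In this section the constants may depend on everything except $h$.

\begin{theorem}\label{T6.1}
Let $\omega\in(\pi,2\pi)$ and $\lambda=\pi/\omega$. There are a quadrilateral $\Omega$, whose only re-entrant angle is $\omega$, and a number $\kappa>0$ with the following property. Let
\[
A=-\Delta,\quad b=0,\quad a_0=-\kappa,\quad\nu=1,\quad u_a=0,\quad u_b=+\infty .
\]
For all $\mu\in(\lambda,1]$ and $s\in(\lambda/\mu,1)$ there are $y_d\in C(\bar\Omega)$ and $g_\varphi\in L^2(\Gamma)$ such that \Pb{} has more than one feasible control, $\bar u=0$, and
\[
\|\bar u-\bar u_h\|_\Gamma\ge ch^s
\]
for all small $h$, on every graded family with parameter $\mu$ at the re-entrant corner.
\end{theorem}

For these problems, Theorem \ref{T5.3} and Lemma \ref{L4.1} give every order below $\lambda/\mu$. So the exponent $\lambda/\mu$ is sharp.

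\begin{proof}
\emph{Step 1: The domain and the kernel.}
Let $\Omega$ have the vertices $O=(0,0)$, $P_-$, $P_0=(1/4,0)$ and $P_+$, where $P_\pm=(\cos\frac\omega2,\pm\sin\frac\omega2)$. We use polar coordinates $(r,\theta)$ with $|\theta|\le\omega/2$. The upper half of $\Omega$ is the triangle $T=OP_0P_+$, whose diameter is at most $5/4$.

The Neumann eigenspaces of $\Omega$ split into parts that are even and odd in $x_2$. The even eigenfunctions are the Neumann eigenfunctions of $T$. By Payne and Weinberger \cite{PW}, the non-zero Neumann eigenvalues of a convex plane domain of diameter $d$ are at least $\pi^2/d^2$. For $T$ they are thus at least $16\pi^2/25>6$.

The odd eigenfunctions solve the problem on $T$ with a Dirichlet condition on $OP_0$ and Neumann conditions on the other sides. Let $\kappa>0$ be the smallest eigenvalue of this problem. It is simple, and its eigenfunction is positive in $T$. The function $(x\cdot P_+)^+$ vanishes on $OP_0$. Its support in $T$ is a triangle, on which it is a barycentric coordinate with gradient of length one. Its Rayleigh quotient is therefore $6$, and so $\kappa\le6$.

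It follows that $\ker\cA=\ker\cA^*$ is spanned by one odd function $\psi$, which is positive in $T$. Near $O$, separation of variables gives
\[
\psi=\sum_{j\text{ odd}}c_jJ_{j\lambda}(\sqrt\kappa\,r)\sin(j\lambda\theta),
\]
with Bessel functions $J_{j\lambda}$. Here $c_1>0$, because $\psi\sin(\lambda\theta)$ is positive for $\theta\neq0$. Hence, with some $c_0>0$,
\begin{equation}\label{E6.1}
\psi=c_0r^\lambda\sin(\lambda\theta)+\psi_1,\qquad|\psi_1|+r|\nabla\psi_1|\le Cr^{3\lambda}\quad\text{near }O .
\end{equation}

\emph{Step 2: The data.}
Choose $\alpha\in(\lambda,1)$ so close to $\lambda$ that
\begin{equation}\label{E6.2}
\frac{2\lambda}\mu\le s(2-\gamma),\qquad\text{where }\gamma=\frac{\alpha-\lambda}{\alpha+1/2}.
\end{equation}
Put $\bar\varphi=Lr^2-r^\alpha\cos(\alpha\theta)$ with $L>0$. Since $\cos(\alpha\omega/2)<0$, this function is comparable to $r^\alpha$ on the two sides that meet at $O$. We fix $L$ so large that it is positive on the other two closed sides. Define
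\[
y_d=\psi+4L+\kappa\bar\varphi,\qquad g_\varphi=\partial_n\bar\varphi=O(r^{\alpha-1}).
\]
Then $g_\varphi\in L^2(\Gamma)$, and $\bar y=\psi$, $\bar u=0$ and $\bar\varphi$ satisfy \eqref{E2.1}, \eqref{E5.2} and \eqref{E5.3}. So $(\psi,0)$ solves \Pb. As $\psi$ is odd, the control $u\equiv1$ is feasible too.

Lemma \ref{L5.2} and Theorem \ref{T5.3} therefore apply. In the notation of Section \ref{S5}, $e_h$ and $p_h$ are bounded in $H^1(\Omega)$, and
\[
\xi_h:=\|\bar u_h\|_\Gamma+h\to0 .
\]
By Lemma \ref{L4.2}, $\rho$ and $\rho^*$ are $O(h)$ in $L^2(\Omega)$ and in $L^2(\Gamma)$. Let $\psi_h=R_h\psi=\psi-\rho$. By \eqref{E4.4},
\begin{equation}\label{E6.3}
a(\psi_h,z_h)=\sigma(\rho,z_h)_\Omega\quad\forall z_h\in Y_h .
\end{equation}

\emph{Step 3: The form of the discrete control.}
The form $a$ is symmetric. By Lemma \ref{L2.3}, $\|z\|_1\le C\|\cA z\|_{H^1(\Omega)'}$ whenever $(z,\psi)_\Omega=0$. With \eqref{E4.5}, this gives for small $h$
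\begin{equation}\label{E6.4}
\|z_h\|_1\le C|z_h|_*\quad\text{for all }z_h\in Y_h\text{ with }(z_h,\psi)_\Omega=0 .
\end{equation}
Write $e_h=t_h\psi_h+e_h^\perp$ and $p_h=-\tau_h\psi_h+p_h^\perp$, where $e_h^\perp$ and $p_h^\perp$ are orthogonal to $\psi$ in $L^2(\Omega)$. The numbers $t_h$ and $\tau_h$ are bounded.

From \eqref{E5.9}, \eqref{E6.3} and \eqref{E6.4} we get $\|e_h^\perp\|_1\le C\xi_h$. Taking $z_h=\psi_h$ in \eqref{E5.10} and using \eqref{E6.3}, we get $(e_h,\psi_h)_\Omega=O(h)$. Hence $|t_h|\le C\xi_h$, and
\begin{equation}\label{E6.5}
\|e_h\|_\Omega+\|\bar y_h-\psi\|_\Omega\le C\xi_h .
\end{equation}
Now \eqref{E5.10}, \eqref{E6.3} and \eqref{E6.4} give $\|p_h^\perp\|_1\le C\xi_h$. Since $\bar\varphi,\psi\in H^1(\Gamma)$, the projection formula $\bar u_h=(-Q_h\bar\varphi_h)^+$ takes the form
\begin{equation}\label{E6.6}
\bar u_h=(\tau_h\psi-\bar\varphi+d_h)^+,\qquad\|d_h\|_\Gamma\le C\xi_h .
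\end{equation}

\emph{Step 4: An upper bound for $(\bar u_h,\psi_h)_\Gamma$.}
Let $\Phi(t)=\|(t\psi-\bar\varphi)^+\|_\Gamma$. As $\bar\varphi\ge0$ on $\Gamma$, this function is non-decreasing for $t\ge0$. For small $t>0$, the function $t\psi-\bar\varphi$ is positive only on a short initial part of the side $OP_+$. There $\psi$ is comparable to $r^\lambda$ and $\bar\varphi$ to $r^\alpha$. The substitution $r=t^{1/(\alpha-\lambda)}\tilde r$ shows that
\[
c\,t^{1/\gamma}\le\Phi(t)\le C\,t^{1/\gamma}\quad\text{for small }t>0 .
\]
By \eqref{E6.6}, $\Phi(\tau_h)\le C\xi_h$. Since $\xi_h\to0$, it follows that $\tau_h\le C_1\xi_h^\gamma$ for some $C_1>0$. Put $\tau_h^*=2C_1\xi_h^\gamma$. Then
\[
(\bar u_h,\tau_h^*\psi-\bar\varphi)_\Gamma\le\|\bar u_h\|_\Gamma\,\Phi(\tau_h^*)\le C\xi_h^2 .
\]
On the other hand, \eqref{E6.6} gives
\[
(\bar u_h,\tau_h\psi-\bar\varphi)_\Gamma=\|\bar u_h\|_\Gamma^2-(\bar u_h,d_h)_\Gamma\ge-C\xi_h^2 .
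\]
We subtract these inequalities and divide by $\tau_h^*-\tau_h\ge C_1\xi_h^\gamma$. Together with $\|\psi-\psi_h\|_\Gamma\le Ch$, this yields
\begin{equation}\label{E6.7}
(\bar u_h,\psi_h)_\Gamma\le C\xi_h^{2-\gamma}.
\end{equation}

\emph{Step 5: A lower bound.}
Since $\cA\psi=0$, Galerkin orthogonality gives $\sigma(\psi,\rho)_\Omega=a_\sigma(\psi,\rho)=a_\sigma(\rho,\rho)$. By the discrete state equation, \eqref{E6.3} and \eqref{E6.5},
\begin{equation}\label{E6.8}
(\bar u_h,\psi_h)_\Gamma=a(\bar y_h,\psi_h)=\sigma(\rho,\bar y_h)_\Omega\ge c\|\rho\|_1^2-Ch\xi_h .
\end{equation}
A triangle with vertex $O$ contains a sector $\Sigma$ with vertex $O$, whose opening is bounded below and whose radius $\ell$ is comparable to $h^{1/\mu}$. On $\Sigma$ the gradient of $\psi_h$ is constant, whereas $|\nabla(r^\lambda\sin\lambda\theta)|=\lambda r^{\lambda-1}$. So \eqref{E6.1} and scaling give, for small $h$,
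\[
\|\rho\|_1\ge\inf_{k\in\mathbb R}\|c_0\lambda r^{\lambda-1}-k\|_{L^2(\Sigma)}-C\ell^{3\lambda}\ge ch^{\lambda/\mu}.
\]
Combining this with \eqref{E6.7} and \eqref{E6.8}, we obtain $h^{2\lambda/\mu}\le C\xi_h^{2-\gamma}$. By \eqref{E6.2}, $\|\bar u_h\|_\Gamma+h\ge ch^s$. Since $s<1$, the theorem follows.
\end{proof}

\begin{example}\label{X6.2}
Let $\Omega=(0,\pi)\times(0,1)$, $A=-\Delta$, $b=0$, $a_0=-4$, $u_a=1$ and $u_b=2$. The kernel of $\cA^*$ is spanned by $\psi=\cos2x_1$. Its positive and negative parts satisfy $\int_\Gamma\psi^+\dx=4$ and $\int_\Gamma\psi^-\dx=2$. So $(u,\psi)_\Gamma\ge0$ for all $u\in\uad$, with equality only if $u=1$ where $\psi>0$ and $u=2$ where $\psi<0$.

This function is the only feasible control, so it equals $\bar u$ for all data. It jumps at $(\pi/4,0)$, and by Theorem \ref{T3.2} no $\bar\varphi$ can satisfy \eqref{E5.2} and \eqref{E5.3}. If $(\pi/4,0)$ is the midpoint of a boundary edge $E$, then
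\[
\|\bar u-u_h\|_\Gamma\ge\tfrac12|E|^{1/2}\quad\forall u_h\in U_h .
\]
On quasi-uniform meshes with this property, no piecewise constant approximation converges with an order above $1/2$.
\end{example}

\end{document}
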